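# MDS: Moment doubling and the scenario complexity of stochastic linear-quadratic control

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how many scenarios are needed to compute the first optimal input of an unconstrained linear-quadratic control problem whose matrices are random and arbitrarily dependent over time. Let $n$ be the number of states and inputs, and let $\kappa$ bound the normalized data and cost-to-go. At constant accuracy the answer is $(n\kappa)^{\Theta(\log\kappa)}$, for large $\kappa$ and all $6\le n\le 2^{\sqrt\kappa}$. The upper bound holds for every horizon and every number of scenarios. It is attained by an unbiased estimator that doubles the number of available Chebyshev moments of the optimality system at each level of a recursion. The lower bound holds for every randomized algorithm, and it excludes polynomial complexity already for four states, two inputs and fair coin noise.**

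## I. Introduction

A predictive controller plans over a whole tree of future scenarios but applies only the input at the root. It is therefore natural to ask how much of the tree it has to inspect. We study this question for the problem

$$
\begin{aligned}
f^*(z)=\min_u\ &\mathbb E\sum_{t=0}^{T}\left(z_t^\top Q_tz_t+u_t^\top R_tu_t\right)\\
\text{s.t. }&z_t=A_tz_{t-1}+B_tu_{t-1},\quad z_0=z,
\end{aligned}\tag{1}
$$

where the four matrices and the input at stage $t$ may depend on the entire history $(\xi_1,\dots,\xi_t)$ of a random process. Two settings lead to (1).

1. *Stochastic model predictive control.* Necoara and Patrascu [10] motivate their OR-SAGA method by these dynamics, writing the expected cost as a finite sum over a scenario tree. Problem (1) is the case of quadratic costs and unconstrained inputs. It is solved by a Riccati recursion with random coefficients (see [4] for continuous time), which visits every node.

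2. *Quadratic finite sums over a tree.* Here each scenario carries an arbitrary strongly convex quadratic function of the decisions along its path. This covers additive disturbances, random references and regularized quadratic hedging. Corollary 3.5 reduces this model to (1).

Incremental methods such as Point-SAGA [5] and OR-SAGA [10] have complexity at least linear in the number $N$ of terms. This is unavoidable for general finite sums [16], and on a scenario tree $N$ is typically exponential in $T$. Sample average approximation [13] and dynamic stochastic approximation [9] replace $N$ by $\epsilon^{-O(T)}$. The multilevel estimators of [12] reach the rate $\epsilon^{-2}$ for smooth nested expectations with fixed $T$, using one level of recursion per stage. The method of [18] evaluates a first order scheme only where it is needed, at a cost exponential in the number of iterations. For stabilizable problems the horizon can be truncated [14], but the remaining tree is exponential in the truncation length. These approaches are thus exponential either in the horizon or in a power of the condition number.

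We show that the complexity of (1) is quasi-polynomial. Theorem 3.3 gives an algorithm whose recursion depth is logarithmic in the condition number, whatever the horizon. Theorem 4.4 gives a lower bound that matches it up to a constant in the exponent. To our knowledge both bounds are new. The tree structure matters, since computing one coordinate of the solution of a general sparse positive definite system can be much harder [2].

Several ingredients are borrowed. Lemma 2.1 is a conditioning estimate of the kind used in [14]. Doubling Chebyshev moments by inner products is standard in the kernel polynomial method [15], and particle splitting goes back to [8]. The lower bound uses ideas from quantum query complexity: recursive promise problems [3], [17], the encoding of bits by linear relations [11], and a simulation argument in the spirit of [6]. The sign patterns in Lemma 4.2 are a variant of the bent function instances of Girish and Servedio [7] for Forrelation [1]. We prove everything needed from these sources.

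### A. Problem formulation

Let $\mathcal N$ be a finite tree with root $o$. A node $\mu\ne o$ has a parent $a(\mu)$ and a transition probability $p_\mu>0$. We write $\mathcal N_\nu$ for the subtree rooted at $\nu$, $\pi_{\mu|\nu}$ for the probability of reaching $\mu$ from $\nu$, and $\pi_\mu=\pi_{\mu|o}$.

Node $\nu$ carries data $(A_\nu,B_\nu,Q_\nu,R_\nu)$ and variables $x_\nu=(z_\nu,u_\nu)$ of total dimension at most $n$. From state $z$ at $\nu$, the optimal cost-to-go is $z^\top P_\nu z$ and the optimal input is $K_\nu z$. At a leaf, $K_\nu=0$. For a known $\kappa\ge2$ we assume the following at every node.

*Assumption 1.1:* $Q_\nu\succeq I$, $\ I\preceq R_\nu\preceq\kappa I$ and $\|[A_\nu\ B_\nu]\|^2\le\kappa$.

*Assumption 1.2:* $P_\nu\preceq\kappa I$.

The second assumption is a quantitative form of mean square stabilizability. It implies $Q_\nu\preceq\kappa I$ and allows open loop unstable systems.

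An algorithm starts with the data at the root. An *oracle call* at a known non-leaf node draws a child according to the transition probabilities, returns its data, and tells whether it is a leaf. The complexity $\mathcal C(n,\kappa,\epsilon)$ is the least worst-case expected number of calls needed to output $\hat K$ with

$$\mathbb E\|\hat K-K_o\|^2\le\epsilon^2$$

in spectral norm. The worst case is over all instances, of any horizon, that satisfy the two assumptions.

## II. The optimal gain can be computed by moment doubling

We first express $K_o$ through a self-adjoint operator on the tree. Give vector-valued functions on $\mathcal N$ the inner product $\sum_\nu\pi_\nu\langle y_\nu,y'_\nu\rangle$, and define

$$(Wx)_\nu=(Q_\nu z_\nu,R_\nu u_\nu),\qquad (Jx)_\nu=z_\nu-[A_\nu\ B_\nu]x_{a(\nu)},\qquad (Jx)_o=z_o .$$

The scaled optimality system of (1) is

$$H=\frac1{3\kappa}\begin{bmatrix}W&J^*\\J&0\end{bmatrix}.$$

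It acts on $y_\nu=(z_\nu,u_\nu,\lambda_\nu)\in\mathbb R^d$, where $d\le2n$, by

$$(Hy)_\nu=D_\nu y_\nu+C_\nu y_{a(\nu)}+\sum_{\mu:\,a(\mu)=\nu}p_\mu C_\mu^\top y_\mu .\tag{2}$$

The parent term is absent at the root, and

$$
D_\nu=\frac1{3\kappa}\begin{bmatrix}Q_\nu&0&I\\0&R_\nu&0\\I&0&0\end{bmatrix},\qquad
C_\nu=-\frac1{3\kappa}\begin{bmatrix}0&0&0\\0&0&0\\A_\nu&B_\nu&0\end{bmatrix}.
$$

In particular $\|C_\nu\|\le1$. Let $e_\nu$ place a vector at $\nu$ and zero elsewhere. The *root block* of an operator $E$ on the tree is the $d\times d$ matrix $e_o^*Ee_o$.

*Lemma 2.1:* Every eigenvalue $\tau$ of $H$ satisfies $\delta\le|\tau|\le1$, where $\delta=1/(15\kappa^4)$. Moreover, $K_o$ is the $(u,\lambda)$ part of the root block of $(3\kappa H)^{-1}$.

*Proof:* We have $\|W\|\le\kappa$ and $\|J\|\le1+\sqrt\kappa$, so $\|H\|\le1$.

Given $w$, let $x=\Gamma w$ solve $Jx=w$ with the feedback $u_\nu=K_\nu z_\nu$. Let $\zeta_t^2$ and $\omega_t^2$ be the sums of $\pi_\nu z_\nu^\top P_\nu z_\nu$ and $\pi_\nu\|w_\nu\|^2$ over the nodes of depth $t$. By Bellman's equation, an undisturbed optimal step lowers the expected cost-to-go by the stage cost, which is at least $z_\nu^\top P_\nu z_\nu/\kappa$. Hence

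$$\zeta_t\le\left(1-\tfrac1{2\kappa}\right)\zeta_{t-1}+\sqrt\kappa\,\omega_t,\qquad\zeta_{-1}=0.$$

Since $\langle x,Wx\rangle\le\sum_t\zeta_t^2$, Young's convolution inequality gives $\|W^{1/2}\Gamma\|\le g:=2\kappa^{3/2}$.

Now suppose $Wx+J^*\lambda=v$ and $Jx=w$. Let $\Pi$ be the orthogonal projection onto $W^{1/2}\ker J$. Since $x-\Gamma w\in\ker J$ and $Wx-v\perp\ker J$, and since $\lambda=\Gamma^*(v-Wx)$, we get

$$
\begin{aligned}
W^{1/2}x&=\Pi W^{-1/2}v+(I-\Pi)W^{1/2}\Gamma w,\\
\lambda&=(W^{1/2}\Gamma)^*(I-\Pi)\left(W^{-1/2}v-W^{1/2}\Gamma w\right).
\end{aligned}
$$

Thus $\|x\|$ and $\|\lambda\|/g$ are at most $\|v\|+g\|w\|$. It follows that $\|(3\kappa H)^{-1}\|\le1+g^2\le5\kappa^3$. For $v=0$ and $w=e_oz$, the two equations are the optimality conditions of (1). ■

Let $H_\nu$ be the operator (2) on the tree $\mathcal N_\nu$ with weights $\pi_{\mu|\nu}$. It is a compression of $H$, so $\|H_\nu\|\le1$. We use the Chebyshev polynomials of the second kind, given by $U_{-1}=0$, $U_0=1$ and $U_{i+1}(\tau)=2\tau U_i(\tau)-U_{i-1}(\tau)$. They are orthonormal for the semicircle law on $[-1,1]$, where they satisfy

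$$|U_i|\le i+1,\qquad U_{i+l}=U_iU_l-U_{i-1}U_{l-1}.\tag{3}$$

The *moment* $M_{\nu,i}$ is the root block of $U_i(H_\nu)$. Thus $M_{\nu,0}=I$ and $M_{\nu,1}=2D_\nu$. We write $M_\nu^j=(M_{\nu,0},\dots,M_{\nu,j})$.

Fix $j\ge1$. A *signal* is a sequence $Y=(Y_0,\dots,Y_j)$ of $d\times d$ matrices, with $\|Y\|^2=\sum_i\|Y_i\|_F^2$ and the convention $Y_{-1}=0$. Define a linear map $G_\mu$ and a bilinear map $\Phi$ by

$$(G_\mu Y)_i=2\sum_{l=0}^{i-1}M_{\mu,i-1-l}\,C_\mu Y_l,\qquad 0\le i\le j,\tag{4}$$

$$\Phi(Y,Y')_i=Y_{\lceil i/2\rceil}^\top Y'_{\lfloor i/2\rfloor}-Y_{\lceil i/2\rceil-1}^\top Y'_{\lfloor i/2\rfloor-1},\qquad0\le i\le2j.$$

Note that $\|\Phi(Y,Y')\|\le2\|Y\|\|Y'\|$. Signals are propagated down the tree by $G_{\nu|\nu}=I$ and $G_{\mu|\nu}=G_\mu G_{a(\mu)|\nu}$. The next lemma shows that propagation is stable in mean square and doubles the order of the moments.

*Lemma 2.2:* Let $S=5j^4$. For every node $\nu$ and signal $Y$:

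(i) $\|G_\mu Y\|^2\le4j^4\|Y\|^2$ for each child $\mu$ of $\nu$, and

$$V_\nu(Y):=\sum_{\mu\in\mathcal N_\nu}\pi_{\mu|\nu}\|G_{\mu|\nu}Y\|^2\le S\|Y\|^2.$$

(ii) The moments satisfy

$$M_\nu^{2j}=\sum_{\mu\in\mathcal N_\nu}\pi_{\mu|\nu}\,\Phi\left(G_{\mu|\nu}M_\nu^j,\ G_{\mu|\nu}M_\nu^j\right).$$

*Proof:* For a child $\mu$ of $\nu$, consider the matrix-valued functions $y^i$ on $\mathcal N_\mu$ defined by

$$y^{i+1}=2H_\mu y^i-y^{i-1}+2e_\mu C_\mu Y_i,\qquad y^{-1}=y^0=0.\tag{5}$$

The solution is $y^i=2\sum_{l<i}U_{i-1-l}(H_\mu)e_\mu C_\mu Y_l$, so its values at $\mu$ form the signal $G_\mu Y$. By (2), its restriction to the subtree of a child of $\mu$ solves (5) for that child, with $G_\mu Y$ in place of $Y$. By induction, its values at any $\mu'\in\mathcal N_\mu$ form the signal $G_{\mu'|\nu}Y$.

Young's inequality and (3) give

$$\sum_{i=0}^j\|y^i\|^2\le j^2(j+1)^2\|Y\|^2\le4j^4\|Y\|^2.$$

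This bounds $\|G_\mu Y\|^2$. Averaging over the children and adding $\|Y\|^2$ proves (i).

The restriction of $U_i(H_\nu)e_\nu$ to $\mathcal N_\mu$ solves (5) with $Y=M_\nu^j$. Hence, for $i\le j$, the value of $U_i(H_\nu)e_\nu$ at any $\mu'\in\mathcal N_\nu$ is $(G_{\mu'|\nu}M_\nu^j)_i$. Taking root blocks in the identity (3) and using self-adjointness proves (ii). ■

We estimate the sum in (ii) by sampling, with the moments in (4) replaced by recursive estimates. Using two independent estimates, one for each argument of $\Phi$, avoids bias. A signal may grow exponentially along rare paths, so we split a path when its signals grow and kill it at random when they shrink. This gives the *Moment Doubling with Splitting* algorithm, whose order argument is a power of two.

> **Algorithm MDS**
>
> **MDS**$(\nu,1)$ returns $(I,2D_\nu)$.
>
> **MDS**$(\nu,2j)$ returns the average of $m_j=2^{33}d^2j^{31}$ independent trials of the following form.
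> 1. Obtain $Y,Y'$ from two independent runs of MDS$(\nu,j)$.
> 2. Output $\|Y\|\|Y'\|\cdot\mathrm{Particle}(\nu,Y/\|Y\|,Y'/\|Y'\|)$, or zero if $Y$ or $Y'$ is zero.
>
> **Particle**$(\nu,Y,Y')$, for unit signals of order $j$:
> 1. If $\nu$ is a leaf, return $\Phi(Y,Y')$. Otherwise draw a child $\mu$.
> 2. Form $\hat G,\hat G'$ by (4) from two independent runs of MDS$(\mu,j)$. Set $Z=\hat GY$ and $Z'=\hat G'Y'$.
> 3. Set $q=\lfloor\|Z\|\|Z'\|+\omega\rfloor$, with $\omega$ uniform on $[0,1)$.
> 4. Return $\Phi(Y,Y')$ plus the sum of $q$ independent runs of Particle$(\mu,Z/\|Z\|,Z'/\|Z'\|)$.

## III. Complexity analysis of MDS

We say that order $j$ is *accurate* if, at every node $\nu$, the output $\hat M$ of MDS$(\nu,j)$ satisfies

$$\mathbb E\hat M=M_\nu^j,\qquad\mathbb E\|\hat M-M_\nu^j\|^2\le\frac1{40j^5}.\tag{6}$$

The required precision depends only on $j$. This is what keeps errors from compounding across levels.

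*Lemma 3.1:* Suppose order $j$ is accurate. Then the output of Particle$(\nu,Y,Y')$ has mean

$$\Psi_\nu(Y,Y')=\sum_{\mu\in\mathcal N_\nu}\pi_{\mu|\nu}\Phi(G_{\mu|\nu}Y,G_{\mu|\nu}Y').$$

Let $X$ count this particle and all its descendants created in step 4. Then $\mathbb EX\le2S$ and $\mathbb EX^2\le9S^5$.

*Proof:* We prove by induction from the leaves that the mean is as stated and that

$$\mathbb EX\le2\sqrt{V_\nu(Y)V_\nu(Y')},\qquad\operatorname{Var}X\le4S^4\,\mathbb EX.\tag{7}$$

At a leaf these claims are immediate.

*Mean.* Given $(\mu,Z,Z')$, the mean of $q$ is $\|Z\|\|Z'\|$. By bilinearity, the offspring contribute $\Psi_\mu(Z,Z')$ on average. Given $\mu$, the signals $Z,Z'$ are independent with means $G_\mu Y,G_\mu Y'$. The output therefore has mean

$$\Phi(Y,Y')+\sum_\mu p_\mu\Psi_\mu(G_\mu Y,G_\mu Y')=\Psi_\nu(Y,Y').$$

*Expected size.* Young's inequality gives $\|(\hat G-G_\mu)Y\|\le2\sqrt j\,\|\hat M-M_\mu^j\|$. Hence

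$$\mathbb E\left[\|Z-G_\mu Y\|^2\mid\mu\right]\le\frac1{10j^4}=\frac1{2S}.\tag{8}$$

The function $V_\mu$ is a quadratic form bounded by $S\|\cdot\|^2$, the error in (8) is centered, and $V_\nu(Y)=1+\sum_\mu p_\mu V_\mu(G_\mu Y)$. Consequently

$$\mathbb EV_\mu(Z)\le V_\nu(Y)-\tfrac12,$$

and likewise for $Z'$. By the induction hypothesis, homogeneity and two uses of Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb EX&\le1+2\,\mathbb E\sqrt{V_\mu(Z)V_\mu(Z')}\\
&\le1+2\sqrt{\left(V_\nu(Y)-\tfrac12\right)\left(V_\nu(Y')-\tfrac12\right)}\le2\sqrt{V_\nu(Y)V_\nu(Y')}.
\end{aligned}
$$

*Variance.* Conditional independence of $Z,Z'$, Lemma 2.2(i) and (8) give

$$\mathbb Eq^2\le\mathbb E\left[\|Z\|^2\|Z'\|^2\right]+\tfrac14\le\left(4j^4+\tfrac1{10}\right)^2+\tfrac14\le S^2.$$

Let $s\le2S$ be the conditional mean size of the family of one offspring, with $s=0$ if $Z$ or $Z'$ vanishes. The law of total variance yields

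$$\operatorname{Var}X\le\operatorname{Var}(qs)+4S^4\,\mathbb E[qs]\le4S^4\left(1+\mathbb E[qs]\right)=4S^4\,\mathbb EX.$$

This proves (7). Therefore $\mathbb EX\le2S$ and $\mathbb EX^2\le8S^5+4S^2\le9S^5$. ■

*Lemma 3.2:* Every power of two $k$ is accurate. For $k\ge2$, MDS$(\nu,k)$ uses $(dk)^{O(\log k)}$ oracle calls and arithmetic operations in expectation.

*Proof:* Order $1$ is exact. Suppose order $j$ is accurate. By Lemma 3.1, independence and Lemma 2.2(ii), a trial has mean $\Psi_\nu(M_\nu^j,M_\nu^j)=M_\nu^{2j}$. The signals in its first step satisfy

$$\mathbb E\|Y\|^2\le d\sum_{i=0}^j(i+1)^2+1\le6dj^3.$$

The output of a particle has norm at most $2X$. So the second moment of a trial is at most

$$(6dj^3)^2\cdot36S^5\le2^{22}d^2j^{26}.$$

The average of $m_j$ trials has variance at most $2^{-11}j^{-5}\le1/(40(2j)^5)$. Thus order $2j$ is accurate.

Let $c_j$ be the largest expected number of oracle calls of MDS$(\cdot,j)$, so that $c_1=0$. Each particle makes at most one oracle call and two runs of order $j$, all with fresh randomness. Hence

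$$c_{2j}\le m_j\left(2c_j+2S(1+2c_j)\right),\qquad\text{so}\qquad c_{2j}+1\le5Sm_j(c_j+1).$$

There are $\log_2k$ levels, and each contributes a factor polynomial in $dk$. Apart from its recursive runs, a particle performs a number of operations polynomial in $dj$, so the same argument bounds the arithmetic. ■

*Theorem 3.3:* Let Assumptions 1.1 and 1.2 hold, let $0<\epsilon\le1/4$, and put $\bar\kappa=\kappa\ln(1/\epsilon)$. For an absolute constant $C$,

$$\mathcal C(n,\kappa,\epsilon)\le\epsilon^{-2}\,(n\bar\kappa)^{C\log\bar\kappa}.$$

The same bound holds for the expected number of arithmetic operations.

*Proof:* Let $s=\lceil\delta^{-2}\ln(2/(\delta\epsilon))\rceil$, and let $k$ be the least power of two with $k\ge2s$. Then $k\le\bar\kappa^{O(1)}$. Expand

$$\psi(\tau)=\tau\sum_{i=0}^{s-1}(1-\tau^2)^i=\sum_{i=0}^k\psi_iU_i(\tau).$$

Since $|\psi|\le s$ on $[-1,1]$, orthonormality gives $\sum_i\psi_i^2\le s^2$. Also $1/\tau-\psi(\tau)=(1-\tau^2)^s/\tau$, so Lemma 2.1 gives $\|H^{-1}-\psi(H)\|\le\epsilon/2$.

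Let $\bar M$ be the average of $\lceil\epsilon^{-2}\rceil$ independent runs of MDS$(o,k)$. By (6), the matrix $\sum_i\psi_i\bar M_i$ estimates the root block of $\psi(H)$ with mean square error at most $s^2\epsilon^2/(40k^5)\le\epsilon^2/40$. Let $\hat K$ be its $(u,\lambda)$ part divided by $3\kappa$. Then

$$\mathbb E\|\hat K-K_o\|^2\le2\left(\epsilon^2/4+\epsilon^2/40\right)\le\epsilon^2.$$

Lemma 3.2 gives the cost. ■

For fixed $n$ and $\kappa$ the cost is $\epsilon^{-2-o(1)}$, uniformly in the horizon. The estimator also yields a nearly optimal controller.

*Corollary 3.4:* Suppose $2\kappa^2\epsilon^2<1$. At each node $\nu$ visited by the system, apply $u=\hat K_\nu z$, where $\hat K_\nu$ is computed afresh by Theorem 3.3 on $\mathcal N_\nu$. The expected closed loop cost $\hat f$ satisfies

$$\hat f\le\frac{f^*(z_0)}{1-2\kappa^2\epsilon^2}.$$

*Proof:* By completion of squares, $\hat f-f^*(z_0)$ is the expected sum over the visited nodes of the quadratic form

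$$R_\nu+\sum_{\mu:\,a(\mu)=\nu}p_\mu B_\mu^\top P_\mu B_\mu\preceq2\kappa^2I,$$

evaluated at $(\hat K_\nu-K_\nu)z_\nu$. Given $\nu$, the estimate is independent of $z_\nu$. So the difference is at most $2\kappa^2\epsilon^2\,\mathbb E\sum_t\|z_t\|^2\le2\kappa^2\epsilon^2\hat f$, and $\hat f$ is finite because the tree is. ■

The next corollary treats quadratic terms under the smoothness and strong convexity assumptions of [10].

*Corollary 3.5:* Let all leaves have depth $T$, and let the inputs have dimension $n$. Suppose leaf $\nu$ reveals a quadratic $f_\nu$ of $\mathbf u=(u_0,\dots,u_{T-1})$ with $\sigma I\preceq\nabla^2f_\nu\preceq LI$ and $\|\nabla f_\nu(0)\|\le G$. Then the first input of the nonanticipative minimizer of $\sum_\nu\pi_\nu f_\nu$ can be found with root mean square error $\epsilon G/\sigma$ within the bound of Theorem 3.3, taken with dimension $O(nT)$ and $\kappa=O(TL/\sigma)$.

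*Proof:* Rescale so that $\sigma=G=1$. Use the state $z_t=(\alpha,u_0,\dots,u_{t-1},0,\dots,0)$, started with $\alpha=1$. The quadratic form

$$F_\nu(z_T)=\mathbf u^\top\nabla^2f_\nu\,\mathbf u+2\alpha\nabla f_\nu(0)^\top\mathbf u+3\alpha^2$$

lies between $\frac12I$ and $(L+4)I$, and equals $2f_\nu$ plus a constant when $\alpha=1$.

The stage costs $\|z_t\|^2+\|u_t\|^2$ for $t<T$ add up to a form $\Delta(z_T)$ with $0\preceq\Delta\preceq TI$. Take the terminal cost $2(T+1)F_\nu-\Delta\succeq I$. The total cost is then $2(T+1)F_\nu$, so the minimizer is unchanged. Finally $\|[A_t\ B_t]\|\le1$, and the zero input shows $P_\nu\preceq O(TL)I$. ■

For example, consider a binary tree with $N=2^T$ scenarios, with $n$, $L/\sigma$ and $1/\epsilon$ polynomial in $T$. The work is then $\exp(O((\log\log N)^2))$, whereas the bounds of [5], [10] are at least $N$.

## IV. A matching lower bound

We hide a sign $b\in\{\pm1\}$ in the terminal costs and represent it by the relation $\beta=b\alpha$ between two state coordinates. A short piece of dynamics converts this relation into many relations of the same kind, and any few of their signs say almost nothing about $b$. We then repeat this piece.

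Let $r\ge8$ be a power of two. An *$r$-block of length $h$* consists of a system and three distributions. The system is

$$z_t=A_t(\xi_t)z_{t-1}+B_t(\xi_t)u_{t-1},\qquad1\le t\le h,$$

driven by independent fair signs $\xi_t$, with $\|[A_t\ B_t]\|^2\le3$ and $\mathbb EA_t^\top A_t\preceq I$. Under any inputs it takes a state $(\alpha,\beta,0)$ to a state of the form $(\alpha',\beta',0)$.

The distributions $\mathcal D_+,\mathcal D_-,\mathcal D_0$ are on strings $x$ of signs indexed by $(\xi_1,\dots,\xi_{h-1})$. We write $x_\xi$ for the entry selected by the noise. For $b=\pm1$ we require the following, where in (a) and (b) the string $x$ is any fixed element of the support of $\mathcal D_b$.

(a) If $\beta=b\alpha$, some policy achieves $\beta'=x_\xi\alpha'$ and $|\alpha'|=|\alpha|$ on every path, with $\mathbb E(\|z_t\|^2+\|u_t\|^2)\le6\alpha^2$ for all $t<h$.

(b) Every policy satisfies $\mathbb E(\beta'-x_\xi\alpha')^2\ge(\beta-b\alpha)^2/48$.

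(c) For every set $I$ of at most $r$ indices and every pattern $v$,

$$\mathcal D_b(x_I=v)\ge(1-4/r)\,\mathcal D_0(x_I=v).$$

We construct a long block of constant dimension and a short block of large dimension.

*Lemma 4.1:* There is an $r$-block with four states, two inputs and length $h\le3r^6$.

*Proof:* Put $\rho=r^3$ and $h=2\rho^2+\log_2(2\rho)+1$. The state is $(\alpha,\beta,v,w)$ and the input is $(u^1,u^2)$. The coordinates $\alpha,\beta$ stay constant until the last step, and

$$
(v_t,w_t)=(v_{t-1},w_{t-1})+\xi_t\begin{cases}(u^1_{t-1},\,(-1)^tu^1_{t-1}),&t\le2\rho^2,\\(u^1_{t-1},\,u^2_{t-1}),&2\rho^2<t<h.\end{cases}
$$

The last step produces $(\alpha,v,0,0)$ or $(\beta,w,0,0)$ according to $\xi_h$.

Call a step $t\le2\rho^2$ *active* if $(-1)^t=b$. To draw $x\sim\mathcal D_b$, attach an independent fair sign $s(\xi_{<t})$ to every history of length less than $2\rho^2$. For each history of length $2\rho^2$, put

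$$\theta=\sum_{t\text{ active}}s(\xi_{<t})\,\xi_t,\qquad\varphi=\frac{\max\{-\rho,\min\{\rho,\theta\}\}}{2\rho}.$$

Among the $2\rho$ entries of $x$ extending this history, set exactly $k=\rho(1+\varphi)$ to $+1$ and the rest to $-1$. Choose their positions uniformly, and independently for different histories. Since $\theta$ and $\rho$ are even, $k$ is an integer in $[\rho/2,3\rho/2]$.

Fix all these choices and let $m_t=\mathbb E[x_\xi\mid\xi_{\le t}]$. The products $s(\xi_{<t})\xi_t$ are independent fair signs. Hence $m_0=0$, $m_{2\rho^2}=\varphi$, and $m_t=m_{t-1}$ at each inactive step $t\le2\rho^2$.

Moreover, $\theta/\rho$ has second moment $1$ and fourth moment at most $3$. The inequality $\min\{y,1\}\ge2y/3-y^2/9$ for $y\ge0$, applied to $y=\theta^2/\rho^2$, gives $\mathbb E\varphi^2\ge1/12$.

*Property (a).* The quantity $\xi_t(m_t-m_{t-1})$ depends only on $\xi_{<t}$ and has modulus at most $1$. For $t<h$ use $u_{t-1}=(\alpha,\beta)\,\xi_t(m_t-m_{t-1})$, and let the last input be zero. Since $(-1)^t\alpha=\beta$ at active steps, we get $(v_t,w_t)=(\alpha,\beta)m_t$ for all $t<h$. As $m_{h-1}=x_\xi$, property (a) follows.

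*Property (b).* Under any policy, $v_t$ and $w_t$ are martingales. Let $v,w$ be their values at time $h-1$. The variable $\varphi$ is a sum of martingale differences at active steps, and at those steps the increment of $w_t$ is $b$ times that of $v_t$. Hence $\mathbb E[\varphi w]=b\,\mathbb E[\varphi v]$. Since $\mathbb E[\varphi x_\xi]=\mathbb E\varphi^2$,

$$\mathbb E\big[\varphi\big((w-\beta x_\xi)-b(v-\alpha x_\xi)\big)\big]=-(\beta-b\alpha)\,\mathbb E\varphi^2.$$

By Cauchy–Schwarz,

$$\tfrac1{12}(\beta-b\alpha)^2\le2\,\mathbb E(w-\beta x_\xi)^2+2\,\mathbb E(v-\alpha x_\xi)^2=4\,\mathbb E(\beta'-x_\xi\alpha')^2.$$

*Property (c).* Take $\mathcal D_0=\mathcal D_+$. Fix $I$ and consider the at most $r$ paths formed by the first $2\rho^2$ steps of its indices. A node of even depth less than $2\rho^2$ contributes one term to $\theta$ for each path through it, namely the term of the active step among the next two. Different nodes use disjoint sets of signs $s$, so their contributions are independent.

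Call such a node a *fork* if the paths through it do not all agree on the next two steps. There are at most $r-1$ forks. At any other node the contribution is a single fair sign common to all those paths, for either value of $b$. We can therefore couple the cases $b=\pm1$ so that on every path the values of $\theta$ differ by at most $2r$. The values of $k$ then differ by at most $r$.

Given the values of $k$, the probability of a pattern on $I$ is a product of $|I|$ factors of the form

$$\frac{k-i}{2\rho-l}\qquad\text{or}\qquad\frac{2\rho-k-i}{2\rho-l},$$

where $0\le i,l<r$ depend only on $I$ and the pattern. Each numerator is at least $\rho/4$ and changes by at most $r$ under the coupling. The ratio of the two products is thus at least $(1-4r/\rho)^r\ge1-4/r$. Averaging over the coupling proves (c). ■

*Lemma 4.2:* There is an $r$-block with $r^6+2$ states, $r^6$ inputs and length $h=6\log_2r+2$.

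*Proof:* Write $r^3=2^g$ and $m=2^{2g}$. Let $F$ be the orthogonal matrix with entries $2^{-g}(-1)^{\langle\eta,\omega\rangle}$, for $\eta,\omega\in\mathbb F_2^{2g}$. The state is $(\alpha,\beta,v)$ with $v\in\mathbb R^m$.

The first step produces $(\alpha,0,u_0)$ or $(\beta,0,Fu_0)$ according to $\xi_1$. Later inputs have no effect. Each of the next $2g$ steps keeps those entries of $v$ whose next index bit matches the coin, multiplies them by $\sqrt2$, moves them to the front and pads with zeros. The last step moves the one remaining entry to the second state coordinate. The bounds on $A_t,B_t$ hold, and the output $(\alpha',\beta')$ is

$$(\alpha,\sqrt m\,u_0(\omega))\qquad\text{or}\qquad(\beta,\sqrt m\,(Fu_0)(\eta)),$$

with a uniformly distributed index.

Choose independently and uniformly an invertible $2g\times2g$ matrix $E$ over $\mathbb F_2$, a vector $c\in\mathbb F_2^g$ and a function $\chi:\mathbb F_2^g\to\{\pm1\}$. Write $E\omega=(\omega_1,\omega_2)$ and $E^{-\top}\eta=(\eta_1,\eta_2)$, and set

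$$y(\omega)=(-1)^{\langle\omega_1,\omega_2+c\rangle}\chi(\omega_2).$$

Summing first over $\omega_1$ gives

$$(Fy)(\eta)=(-1)^{\langle\eta_1+c,\eta_2\rangle}\chi(\eta_1+c).$$

So $x=(y,\,bFy)$ is a string of signs. Let $\mathcal D_b$ be its law, and let $\mathcal D_0$ be uniform.

The input $u_0=\alpha y/\sqrt m$, followed by zeros, gives (a). For any $u_0$, orthogonality of $F$ gives

$$\mathbb E(\beta'-x_\xi\alpha')^2=\tfrac12\left\|u_0-\tfrac{\alpha y}{\sqrt m}\right\|^2+\tfrac12\left\|u_0-\tfrac{b\beta y}{\sqrt m}\right\|^2\ge\tfrac14(\beta-b\alpha)^2,$$

which implies (b).

Each entry of $x$ reads $\chi$ at one address determined by $(E,c)$. Two distinct entries have the same address with probability at most $2^{-g}$. For entries in the same half this holds because $E$ and $E^{-\top}$ each send a fixed nonzero vector to a uniform nonzero vector. For entries in different halves it holds because $c$ is uniform. So with probability at least $1-r^22^{-g}=1-1/r$ the addresses in $I$ are distinct, and then $x_I$ is uniform. This proves (c). ■

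Given an $r$-block, define *labels of depth $\ell$* recursively. There is one label of depth $0$, a fair sign. Each label $b$ of depth $\ell-1$ independently generates a string from $\mathcal D_b$, whose entries are labels of depth $\ell$.

*Lemma 4.3:* An algorithm that reads labels of depth $\ell$ and guesses the label of depth $0$ with probability at least $3/4$ makes at least $\frac12(r/5)^\ell$ queries in expectation.

*Proof:* For $\ell=0$ it must read the label with probability at least $1/2$. It remains to turn an algorithm for depth $\ell$ with $q$ expected queries into one for depth $\ell-1$ with at most $5q/r$ expected queries and the same success probability. We may assume that no query is repeated.

Put $\gamma=4/r$ and $\mathcal E_b=(\mathcal D_b-(1-\gamma)\mathcal D_0)/\gamma$. By (c), the marginals of this signed measure on at most $r$ indices form a consistent family of probability distributions. They can therefore be used to answer up to $r$ adaptive queries by successive conditioning.

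We simulate each string of depth $\ell$ separately. When it is first queried, toss a fresh coin.

- With probability $1-\gamma$, answer its first $r$ queries from $\mathcal D_0$.
- With probability $\gamma$, read its parent label $b$ and answer them from $\mathcal E_b$.

If the string receives more than $r$ queries, read $b$ and continue from $\mathcal D_b$ conditioned on the earlier answers.

Since $(1-\gamma)\mathcal D_0+\gamma\mathcal E_b=\mathcal D_b$, every transcript has the correct probability given the parent labels. The coins cause at most $\gamma q$ reads in expectation. Strings with more than $r$ queries cause at most $q/r$ more. ■

*Theorem 4.4:* There are absolute constants $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $6\le n\le2^{\sqrt\kappa}$,

$$\mathcal C(n,\kappa,1/4)\ge(n\kappa)^{c\log\kappa}.$$

This holds on a binary tree of height $O(\sqrt\kappa\log\kappa)$ with fair transitions. It holds even for algorithms that know all data except the terminal costs and may read the terminal cost of any leaf they choose.

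*Proof:* Let $\ell=\lfloor\frac14\log_{48}\kappa\rfloor$, and let $r$ be the largest power of two with $r^6\le\max\{\sqrt\kappa,n/3\}$. Then

$$r\ge\tfrac12(n\kappa/3)^{1/18},\tag{9}$$

so $r\ge8$ for large $\kappa$. Use the block of Lemma 4.1 if $\sqrt\kappa\ge n/3$, and that of Lemma 4.2 otherwise. In both cases the total dimension is at most $n$ and $h\le3\sqrt\kappa$.

*The instance.* Start from $z_0=(1,0,0)$. The first step keeps the first state coordinate and writes the first input coordinate $\beta$ into the second, giving $z_1=(1,\beta,0)$. Then run $\ell$ copies of the block, so that $T=1+\ell h$.

Draw the labels, and call the one of depth $0$ $b$. The coins of each block select an entry of the string generated by the current label, so every leaf $\nu$ selects a label $b_\nu$ of depth $\ell$. Take $Q=R=I$ everywhere, and add at the leaf $\nu$ the cost

$$\Lambda\left(z^{(2)}-b_\nu z^{(1)}\right)^2,\qquad\Lambda=24(T+1)\,48^\ell,$$

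where $z^{(1)},z^{(2)}$ are the first two state coordinates.

Since $\mathbb EA_t^\top A_t\preceq I$, the zero input shows $P_\nu\preceq(T+1+2\Lambda)I$ at every node. This bound is $O(\kappa^{3/4}\log\kappa)$, so both assumptions hold for large $\kappa$.

*The first input reveals $b$.* Choosing $\beta=b$ and using (a) in every block makes the added terminal cost zero. So the optimal cost is at most $6(T+1)$. On the other hand, applying (b) conditionally in each block shows that every policy costs at least $\Lambda48^{-\ell}(\beta-b)^2$. The optimal $\beta$, which is the entry $(K_o)_{11}$, therefore satisfies $|\beta-b|\le1/2$.

If $\mathbb E\|\hat K-K_o\|^2\le1/16$, Markov's inequality shows that $\hat K_{11}$ has the sign $b$ with probability at least $3/4$. Each oracle call reveals at most one label of depth $\ell$. By Lemma 4.3, the expected number of calls is at least $\frac12(r/5)^\ell$ on average over the labels, and hence on some instance. Together with (9) this proves the claim. ■

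Theorems 3.3 and 4.4 give, for $\kappa\ge\kappa_0$ and $6\le n\le2^{\sqrt\kappa}$,

$$\mathcal C(n,\kappa,1/4)=(n\kappa)^{\Theta(\log\kappa)}.$$

In every fixed dimension $n\ge6$ the complexity is therefore $\exp(\Theta(\log^2\kappa))$.

With the block of Lemma 4.1 we have $\|A_t\|\le1$ on every path. The scenario costs then satisfy the hypotheses of Corollary 3.5 with $\sigma=2$ and with $L,G$ polynomial in $\kappa$. Hence no method based on gradients or proximal operators of the scenario costs can be polynomial in $n$, $T$, $L/\sigma$ and $1/\epsilon$. Keeping $r=8$ and letting $\ell$ grow also shows that, without a bound on the conditioning, $2^{\Omega(T)}$ calls can be necessary.

The constants $c$ and $C$ do not match, and the sample sizes $m_j$ were chosen for a short proof and are far too large for practical use. The upper bound relies on linear optimality conditions and does not cover input constraints.
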